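\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}

\newcommand{\var}{\mathit{Var}}
\newcommand{\rescn}{\mathrm{ResCn}}
\newcommand{\cl}{\mathrm{cl}}

\title{Superirredundant extensions:\\
Which formulae can be made superirredundant by new variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A superirredundant extension of a CNF formula is a formula that has the same
meaning once its new variables are forgotten, and whose clauses are all
irredundant in its resolution closure. Not every formula has one. If one
exists, then one of polynomial size exists. Deciding existence is
$\Sigma^p_2$-complete. It is polynomial for Horn formulae, whose extensions can
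be taken to be Horn. Linear size suffices for the satisfiable formulae in which
no variable is determined by the others. A clause of a satisfiable formula can
be repeatedly split into superirredundant pieces, with shared literals allowed,
exactly when none of its variables is so determined.
\end{abstract}

\section{Introduction}

To prove that minimizing a Boolean formula is hard, one has to build formulae
whose minimal equivalent forms are under control. The usual way is to fix most
of the clauses, so that only a few are left for minimization to work on. Hammer
and Kogan~\cite{hk} fix them by making them essential prime implicates.
Liberatore~\cite{lib} fixes them by making them superirredundant, that is,
irredundant in the resolution closure of the formula. Such clauses belong to
every minimal equivalent formula. This method is behind his hardness results on
the size of a formula after forgetting variables~\cite{ghosts}.

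What sets the method apart is that a clause can be repaired. If $c_1 \vee c_2$
is superredundant, it is replaced by $c_1 \vee x$ and $c_2 \vee \neg x$, where
$x$ is new. Forgetting $x$ restores the original formula. The known guarantees
are conditional~\cite[Section~4]{lib}. The piece $c_1 \vee x$ is
superirredundant if $c_1$ is not in the formula and would be superirredundant
when added to it. Another clause stays superirredundant if it does not resolve
with both $c_1$ and $c_2$. Examples in the same article show that the repair
can fail.

They do not show what is to blame. The fault may lie with the split, and a
better use of new variables may succeed. Or it may lie with the formula. This
article asks which formulae can be made entirely superirredundant when any
number of new variables and any clauses are allowed. The only requirement is
that forgetting the new variables restores the original meaning. The result is
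called a superirredundant extension.

The answer involves the defined variables, those whose value in a model is
determined by the values of the others. Three small formulae show the
possibilities.

\begin{itemize}

\item $\{\neg a \vee b,\ \neg b \vee c,\ \neg c \vee \neg d \vee a\}$ has no
defined variable. No sequence of splits into disjoint parts makes it
superirredundant, but it has a superirredundant extension.

\item $\{\neg a \vee b,\ \neg b \vee c,\ \neg c \vee a\}$ has only defined
variables. It has no superirredundant extension of any size.

\item $\{\neg a \vee b,\ \neg b \vee a\}$ also has only defined variables, and
is superirredundant as it stands.

\end{itemize}

The first formula is an instance of a general fact. Every satisfiable formula
$F$ over $n$ variables, none of them defined, has a superirredundant extension
of size at most $2\|F\|+12n$ with at most $4n+1$ new variables. The
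construction is syntactic, and its number of new variables is optimal up to a
constant factor in the worst case. It also applies to a part of a formula, and
tells exactly which clauses can be repaired by splitting.

The other two show that defined variables do not settle the matter by
themselves. For arbitrary formulae, even decidability is not evident, since the
number of new variables is unbounded. The main result is a necessary and
sufficient condition that mentions only the original variables. It implies that
a formula with a superirredundant extension has one of polynomial size, and
leads to the $\Sigma^p_2$-completeness of the existence problem. For Horn
formulae the problem is polynomial, and non-Horn extensions are never needed.

Some ingredients are old. The description of essential primes by neighboring
assignments in Section~\ref{sec-witnesses} is classical in two-level
minimization. Its form in terms of resolution is essentially the test of
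Sasao~\cite{sasao}, used in Espresso~\cite{espresso}. Adding variables to create
essential primes goes back to Gimpel~\cite{gimpel}, who does so to remove the
unspecified entries of a truth table. One new variable for each literal is the
familiar dual-rail encoding. More general certificates of minimality on a fixed
alphabet are studied by \v{C}epek, Ku\v{c}era and Savick\'y~\cite{cks}.
Extensions are also known as CNF encodings, and have been studied for their
inference strength~\cite{gk} and for their size~\cite{kps}. The existence of
superirredundant ones does not seem to have been considered.

Section~\ref{sec-prelim} fixes the notation and Section~\ref{sec-witnesses}
recasts superirredundancy in terms of models. Section~\ref{sec-undefined} deals
with clauses over undefined variables and Section~\ref{sec-arbitrary} with
arbitrary formulae. Section~\ref{sec-complexity} establishes the complexity of
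the general and of the Horn case, with the details of the hardness proof in the
appendix. Section~\ref{sec-conclusions} discusses the results.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Formulae}

A clause is a set of literals with no complementary pair, read as a
disjunction. A formula is a finite set of clauses, read as a conjunction. Its
size $\|F\|$ counts its literal occurrences. The variables of a clause $c$ are
$\var(c)$. A formula is Horn if each clause has at most one positive literal.

The assignment $\alpha^x$ is $\alpha$ with the value of $x$ flipped. An
assignment $\alpha$ satisfies a formula \emph{outside} a set of variables $Z$
if every clause has a literal that is true in $\alpha$ and whose variable is not
in $Z$. Since clauses are not tautologies, this holds exactly when the formula
is satisfied by all assignments that agree with $\alpha$ outside $Z$.

A variable $x$ is \emph{defined} in $F$ if no two models of $F$ differ only on
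$x$, and \emph{undefined} otherwise. This is the usual implicit definability of
$x$ in terms of the other variables~\cite{lm}.

A prime implicate of $F$ is an entailed clause with no entailed proper
subclause. It is an \emph{essential clause} of $F$ if some assignment falsifies
it and no other prime implicate.

\subsection{Superredundancy}

The resolution closure $\rescn(F)$ is the least superset of $F$ that contains
every non-tautological resolvent of two of its clauses.

\begin{definition}[\cite{lib}]
A clause $c \in F$ is superirredundant in $F$ if
$\rescn(F) \setminus \{c\} \not\models c$.
\end{definition}

A formula is called superirredundant if all its clauses are. A superirredundant
clause belongs to every equivalent formula of minimum
size~\cite[Lemma~2]{lib}. A superirredundant formula is therefore the only
smallest formula equivalent to itself.

\subsection{Extensions}

Throughout, $F$ is a formula over an alphabet $X$ of $n$ \emph{original}
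variables.

\begin{definition}
A formula $G$ over $X$ and a disjoint set $Y$ of new variables is an extension
of $F$ if the restrictions to $X$ of its models are exactly the models of $F$.
\end{definition}

In other words, $F$ expresses forgetting $Y$ from $G$. An assignment to
$X \cup Y$ is written $(\alpha,\beta)$. A clause $e$ of $G$ is \emph{auxiliary}
if it contains a new variable and \emph{plain} otherwise. Its literals over $X$
form the subclause $e_X$.

A superirredundant extension is minimal among the formulae equivalent to it. It
need not be the smallest extension of $F$. An unsatisfiable formula always has
a superirredundant extension, comprising the empty clause alone.

\section{Witnesses}
\label{sec-witnesses}

An extension is tied to the original formula only through its models. To learn
anything about it, superirredundancy has to be expressed by models as well.

\subsection{Witnesses and superirredundancy}

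\begin{definition}
A witness of a clause $c$ in $F$ is an assignment $\alpha$ that falsifies $c$
and such that $\alpha^x \models F$ for every $x \in \var(c)$.
\end{definition}

The clause is not required to be in $F$ or to be entailed by it. If it is not
entailed, the witness may itself be a model of $F$.

\begin{lemma}
\label{witness}
A clause $c \in F$ is superirredundant if and only if it has a witness in $F$
that satisfies $F \setminus \{c\}$.
\end{lemma}

\begin{proof}
Let $\alpha$ satisfy $\rescn(F) \setminus \{c\}$ and falsify $c$. Suppose that
$\alpha^x$ falsifies $d \in F$ for some $x \in \var(c)$. Then $d \neq c$, and
the only literal of $d$ true in $\alpha$ is on $x$. Hence $c$ and $d$ resolve on
$x$ into a clause that $\alpha$ falsifies. This clause is not $c$, as it lacks
$x$. This is a contradiction.

Conversely, let $\alpha$ be a witness that satisfies $F \setminus \{c\}$. It
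suffices to show that $\alpha$ falsifies no clause derived by at least one
resolution step. Otherwise, take such a clause $r$ with a shortest derivation,
and let $x$ be the variable last resolved upon. One parent of $r$ is false in
$\alpha$. By minimality it belongs to $F$, so it is $c$. Thus
$x \in \var(c)$, and the model $\alpha^x$ of $F$ falsifies the consequence $r$
of $F$.
\end{proof}

The next lemma collects the consequences needed below. Its first two items are
standard; the second is for example in~\cite[Lemma~2.3]{gk}.

\begin{lemma}
\label{essential}
If $\alpha$ is a witness of $c$ in $F$, every clause entailed by $F$ and
falsified by $\alpha$ contains $c$. Moreover:
\begin{enumerate}
\item a clause entailed by $F$ is essential if and only if it has a witness;
\item different essential clauses are subclauses of different clauses of $F$;
\item a clause of $F$ that is contained in no other is superirredundant if and
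only if it is essential;
\item $F$ is superirredundant if and only if each of its clauses has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
An entailed clause false in $\alpha$ is true in $\alpha^x$ for each
$x \in \var(c)$. It therefore contains the literal of $c$ on $x$.

It follows that an entailed clause with a witness is prime, and is the only
prime implicate false in that witness. Conversely, let $\alpha$ falsify the
prime implicate $c$ and no other. If $\alpha^x \not\models F$ for some
$x \in \var(c)$, the clause falsified exactly by $\alpha$ and $\alpha^x$ is
entailed. It contains a prime implicate that is false in $\alpha$ and lacks
$x$, which is impossible. This proves item~1.

For item~2, map each essential clause $c$ to a clause of $F$ falsified by its
witness. That clause contains $c$. If $c$ and $c'$ have the same image, the
witness of each falsifies the other, so $c=c'$.

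A witness of $c$ satisfies all clauses of $F$ that do not contain $c$. With
Lemma~\ref{witness}, this gives item~3. If all clauses of $F$ have witnesses,
they are prime and none contains another. This gives item~4.
\end{proof}

\subsection{Witnesses in an extension}

Dropping the new variables from a witness leaves a witness. If the clause
contains a new variable, it also leaves a model.

\begin{lemma}
\label{projection}
Let $G$ be an extension of $F$ and $(\alpha,\beta)$ a witness of $e \in G$ in
$G$. Then $\alpha$ is a witness in $F$ of every subclause of $e_X$. If $e$ is
plain, it is an essential clause of $F$. If $e$ is auxiliary, then
$\alpha \models F$ and no variable of $e_X$ is defined in $F$.
\end{lemma}

\begin{proof}
For $x \in \var(e_X)$, the model $(\alpha^x,\beta)$ of $G$ restricts to the
model $\alpha^x$ of $F$. A plain clause of $G$ is entailed by $F$, so
Lemma~\ref{essential} makes it essential. If $e$ contains a new variable $y$,
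the model $(\alpha,\beta^y)$ of $G$ restricts to $\alpha$. Then $\alpha$ and
$\alpha^x$ are models of $F$ that differ only on $x$.
\end{proof}

The defined variables are thus out of the reach of the new ones. They can only
be constrained by clauses that are already essential.

\begin{lemma}
\label{defined}
Let $G$ be a superirredundant extension of $F$. The clauses of $G$ that contain
a variable defined in $F$ are plain, and are essential clauses of $F$. Every
assignment to $X$ that satisfies them and agrees with a model of $F$ on the
undefined variables is a model of $F$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{projection}. Let $\gamma$ satisfy these
clauses and agree with $\mu \models F$ on the undefined variables. Choose
$\beta$ such that $(\mu,\beta) \models G$. The other clauses of $G$ have the
same value in $(\gamma,\beta)$ as in $(\mu,\beta)$. Therefore
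$(\gamma,\beta) \models G$, and $\gamma \models F$.
\end{proof}

\begin{counterexample}
\label{cycle}
The formula $\{\neg a \vee b,\ \neg b \vee c,\ \neg c \vee a\}$ has no
superirredundant extension.
\end{counterexample}

\begin{proof}
Its two models differ on all three variables, so all variables are defined.
Every entailed clause has at least two literals. A witness of it would give two
models that differ on exactly two variables. Hence no clause is essential. By
Lemma~\ref{defined}, a superirredundant extension would make every assignment a
model.
\end{proof}

\section{Undefined variables}
\label{sec-undefined}

Lemma~\ref{projection} keeps the defined variables out of auxiliary clauses.
This section shows that clauses over the other variables can always be
repaired, all at the same time.

\subsection{Doubling}

A first attempt is to replace every literal $l$ by a new variable $t_l$ that
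implies it. The clauses become positive, and no longer resolve with each other.
Still, a witness of $t_{l_1} \vee \dots \vee t_{l_k}$ needs a model in which
$l_1,\dots,l_k$ are all true, and there may be none. The remedy is to have two
copies and a switch between them. While one copy constrains the original
variables, the other is free to provide its witnesses.

\begin{definition}
The doubling $D(A)$ of a formula $A$ is obtained by first deleting from $A$ the
clauses that properly contain another, and then taking the clauses
\[
\bigvee_{l \in c} t_l, \qquad \bigvee_{l \in c} u_l, \qquad
\neg t_l \vee l \vee z, \qquad \neg u_l \vee l \vee \neg z
\]
for all clauses $c$ and all literals $l$ of $A$. The variables $z$, $t_l$ and
$u_l$ are new.
\end{definition}

The following lemma doubles only a part $A$ of a formula, and leaves the rest
$B$ unchanged. This is the situation of a hardness reduction, where only some
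clauses are to be fixed.

\begin{lemma}
\label{doubling}
Let $A \cup B$ be satisfiable, and let no variable occurring in $A$ be defined
in $A \cup B$. Then $G = D(A) \cup B$ is an extension of $A \cup B$, and all
clauses of $D(A)$ are superirredundant in $G$. A clause $c \in B$ has a witness
in $G$ if it has a witness in $A \cup B$ that satisfies $A$ outside $\var(c)$.
\end{lemma}

\begin{proof}
The initial deletion preserves equivalence, so assume that no clause of $A$
contains another. If $z$ is false each $t_l$ implies $l$, and if $z$ is true
each $u_l$ does. Therefore $D(A) \models A$.

Let $\alpha$ satisfy $A$ outside $Z$. The \emph{standard values} for $\alpha$
and $Z$ make $t_l$ and $u_l$ true exactly when $l$ is true in $\alpha$ and its
variable is not in $Z$. Together with $\alpha$ they satisfy $D(A)$, however $z$
and the variables of $Z$ are changed. Taking $Z=\emptyset$ shows that $G$ is an
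extension. Taking $Z=\var(c)$ proves the claim about $c \in B$.

It remains to find, for each clause of $D(A)$, a witness that satisfies the rest
of $G$. By symmetry, only the clauses over the variables $t_l$ are considered.

For $\bigvee_{l \in c} t_l$, start from any model $\mu$ of $A \cup B$. Make $z$
true, give each $u_l$ the value of $l$ in $\mu$, and make $t_l$ false exactly
when $l \in c$. No other clause of $A$ is contained in $c$, so only this clause
of $G$ is false. Flipping any of its variables satisfies it. The flip falsifies
nothing, as the only clause containing $\neg t_l$ is satisfied by $z$.

For $\neg t_l \vee l \vee z$, let $x$ be the variable of $l$. Since $x$ is
undefined, $A \cup B$ has two models $\mu$ and $\mu^x$, with $l$ false in $\mu$.
In particular, $\mu$ satisfies $A$ outside $\{x\}$. The standard values for
$\mu$ and $\{x\}$ make $t_l$ false and satisfy $G$ for all values of $x$ and
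$z$. Turning $t_l$ true can only falsify $\neg t_l \vee l \vee z$. All other
clauses of $G$ thus hold for all values of $x$, $z$ and $t_l$. The values that
falsify this clause give the witness.
\end{proof}

\begin{theorem}
\label{linear}
If $F$ is satisfiable and has no defined variable, then $D(F)$ is a
superirredundant extension of $F$. It has at most $4n+1$ new variables and size
at most $2\|F\|+12n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{doubling} with $B=\emptyset$. Each of the at most $2n$ literals
contributes two variables and two clauses of three literals.
\end{proof}

\subsection{Splitting}

A split replaces a clause $c_1 \vee c_2$ by $c_1 \vee x$ and $c_2 \vee \neg x$,
where $x$ is new. The parts $c_1$ and $c_2$ are nonempty and may share
literals. The result is an extension, and its pieces may be split again. The
doubling of a single clause can be obtained in this way.

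\begin{theorem}
\label{splitting}
Let $c$ be a clause of a satisfiable formula $F$. Some nonempty sequence of
splits of $c$ and of its pieces leaves only superirredundant pieces if and only
if no variable of $c$ is defined in $F$.
\end{theorem}

\begin{proof}
After at least one split, every piece is auxiliary and every literal of $c$ is
in some piece. Necessity follows from Lemma~\ref{projection}.

Conversely, let $c = l_1 \vee \dots \vee l_k$ have no defined variable, which
implies $k \geq 2$. Split $c = c \vee c$ into $c \vee z$ and $c \vee \neg z$.
From the first, split off $l_1 \vee z,\dots,l_k \vee z$ in turn, on the new
variables $t_{l_1},\dots,t_{l_k}$, keeping $z$ in the other part until the last
step. The pieces are $t_{l_1} \vee \dots \vee t_{l_k}$ and the clauses
$\neg t_{l_i} \vee l_i \vee z$. Doing the same on $c \vee \neg z$ completes
$D(\{c\})$, and Lemma~\ref{doubling} applies.
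\end{proof}

This explains the failure observed in~\cite{lib} on the first clause of
$\{a \vee b,\ \neg a \vee c,\ a \vee \neg c\}$: the variable $a$ is defined.

Are shared literals really needed? The first formula of the introduction shows
that they are.

\begin{counterexample}
The formula $\{\neg a \vee b,\ \neg b \vee c,\ \neg c \vee \neg d \vee a\}$ has
no defined variable, but no sequence of splits into disjoint parts makes it
superirredundant.
\end{counterexample}

\begin{proof}
The sets $\emptyset$, $\{c\}$, $\{b,c\}$, $\{a,b,c\}$ and $\{a,b,c,d\}$ of true
variables are models. Therefore, no variable is defined.

At every stage, the formula contains a clause $m_1 \vee m_2 \vee m_3$ that does
not mention $b$, and entails $m_1 \rightarrow a$ and $m_2 \rightarrow \neg c$.
This is true at the start, and is unaffected by splitting other clauses. A
disjoint split of this clause produces some $m_i \vee m$ and a clause of three
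literals where $\neg m$ takes the place of $m_i$. Since $\neg m$ now implies
$m_i$, the property is maintained.

A witness of this clause would give two models that agree on $b$, one satisfying
$m_1$ and the other $m_2$. The first satisfies $a$ and hence $b$. The second
falsifies $c$ and hence $b$.
\end{proof}

\subsection{The number of new variables}

Splitting each clause takes at least one variable per clause. Doubling takes
$O(n)$ variables however many clauses there are. This cannot be improved by
more than a constant factor, even with extensions of exponential size.

\begin{theorem}
\label{lower}
For every $n=4k$ with $k \geq 2$, there is a satisfiable formula of size
$O(n^2)$ over $n$ variables, none of them defined, whose superirredundant
extensions all have at least $k-1$ new variables.
\end{theorem}

\begin{proof}
Write assignments as strings. The models of $F$ are the \emph{steps}
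$1^i0^{n-i}$ with $0 \leq i \leq n$ and the \emph{repetitions} $uuuu$ with
$u \in \{0,1\}^k$. Each family is described by $O(n)$ binary clauses, so their
union has a formula of size $O(n^2)$. The steps show that no variable is
defined.

Two repetitions differ in at least four positions. A nonconstant repetition
differs from a step in at least three, since at least three of the four blocks
of a step are constant. Hence two models that differ in exactly two positions
are both steps, and the positions are consecutive. By Lemma~\ref{projection},
the original variables of each clause of a superirredundant extension $G$ lie
within two consecutive positions.

Suppose that $G$ has fewer than $k-1$ new variables. Then there are $u \neq v$
with the same first bit such that $uuuu$ and $vvvv$ satisfy $G$ with the same
values $\beta$ of the new variables. One of them, say $v$, is not constant. On
every two consecutive positions, $uvvv$ agrees with $uuuu$ or with $vvvv$.
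Therefore $(uvvv,\beta) \models G$. But $uvvv$ is neither a step nor a
repetition.
\end{proof}

\section{Arbitrary formulae}
\label{sec-arbitrary}

Lemmas~\ref{defined} and~\ref{doubling} suggest a recipe: keep the essential
clauses for the defined variables, and double whatever concerns the others. The
obstacle is that an essential clause may lose its witnesses in the extension.
All flips of a witness have to be models with the \emph{same} values of the new
variables. Values that admit all these flips may be forced to admit some
unwanted assignment too.

This obstacle turns out to depend only on the subclauses of one or two original
literals of the auxiliary clauses. There are at most $2n^2$ of them, no matter
how large the extension is.

\subsection{Definition of scaffold}

\begin{definition}
\label{scaffold}
A scaffold of $F$ comprises two sets $E$ and $C$ of clauses over $X$, and a
witness $\alpha_c$ in $F$ for each $c \in E \cup C$, such that:
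\begin{enumerate}
\item $F \models E$, while each $c \in C$ has one or two literals and
$\alpha_c \models F$;
\item $E \cup U_\mu \models F$ for every model $\mu$ of $F$, where $U_\mu$ is
the set of unit clauses of $C$ that are true in $\mu$;
\item $E \cup C_c \models F$ for every $c \in E \cup C$, where $C_c$ is the set
of clauses of $C$ that are true in $\alpha_c$ and in all $\alpha_c^x$ with
$x \in \var(c)$.
\end{enumerate}
\end{definition}

The clauses of $E$ are meant to hold always, and those of $C$ to be switched on
and off by the new variables. By Condition~2, every model can be admitted
without admitting anything that falsifies $F$. By Condition~3, so can all flips
of each chosen witness at once.

The two sets are disjoint, since each clause of $C$ is false in a model of $F$.
They are also small: $|C| \leq 2n^2$, and Lemma~\ref{essential} gives
$|E| \leq |F|$ and $\|E\| \leq \|F\|$.

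\subsection{From an extension to a scaffold}

\begin{lemma}
\label{necessary}
A formula that has a superirredundant extension has a scaffold.
\end{lemma}

\begin{proof}
Let $G$ be the extension and $V$ the set of undefined variables of $F$. Let $E$
be the plain clauses of $G$. Let $C$ comprise all literals over $V$ and all
two-literal subclauses of $e_X$ for the auxiliary clauses $e \in G$.

For a literal $c \in C$, let $\alpha_c$ be a model of $F$ that falsifies $c$ and
remains a model when the variable of $c$ is flipped. For every other
$c \in E \cup C$, choose a clause $e$ of $G$: the clause $c$ itself if
$c \in E$, and an auxiliary clause containing $c$ otherwise. By
Lemma~\ref{witness}, $e$ has a witness $(\alpha_c,\beta)$ that satisfies
$G \setminus \{e\}$. Condition~1 follows from Lemma~\ref{projection}, and
Condition~2 from Lemma~\ref{defined}.

For Condition~3, let $\gamma \models E \cup C_c$. The unit clauses of $C_c$ make
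$\gamma$ agree with $\alpha_c$ on $V \setminus \var(c)$. If $c$ is a literal of
$C$, then $\gamma$ agrees on $V$ with $\alpha_c$ or with its flip. If $c$ is a
two-literal clause of $C$ that $\gamma$ falsifies, then $\gamma$ agrees on $V$
with $\alpha_c$. In both cases $\gamma \models F$ by Condition~2.

In the remaining cases $\gamma$ satisfies $c$, and $e$ and $\beta$ have been
chosen above. It suffices to prove $(\gamma,\beta) \models G$. This assignment
satisfies $e$ and all plain clauses. Let $d \neq e$ be an auxiliary clause in
which $\beta$ satisfies no literal. Then $d_X$ is true in $\alpha_c$ and in all
$\alpha_c^x$ with $x \in \var(c)$.

If $d_X$ has two literals true in $\alpha_c$, no single flip falsifies both, so
their disjunction is in $C_c$. Otherwise it has exactly one. Flipping its
variable falsifies $d_X$, so this variable is not in $\var(c)$. It is in $V$ by
Lemma~\ref{projection}, so the literal is in $C_c$. In both cases $d_X$ contains
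a clause of $C_c$, and is therefore true in $\gamma$.
\end{proof}

\subsection{From a scaffold to an extension}

The construction has two stages. The first attaches a switch to each clause of
$C$ and adds a formula that operates the switches. The second doubles that
formula.

\begin{lemma}
\label{sufficient}
A formula $F$ that has a scaffold has a superirredundant extension of size
$O(n^2\|F\|+n^4)$ whose auxiliary clauses contain at most two original literals
each.
\end{lemma}

\begin{proof}
Assume that $F$ is satisfiable, as otherwise the empty clause suffices. If $C$
is empty, Condition~2 gives $E \equiv F$, and $E$ is the required extension by
Lemma~\ref{essential}. Assume $C \neq \emptyset$.

Introduce a variable $p_d$ for each $d \in C$, a selector $s_c$ for each
$c \in E \cup C$, a further selector $s$, and a copy $X'$ of $X$. A prime
denotes the copy of a literal or clause. Let $H = E \cup L \cup K$, where
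\begin{align*}
L ={}& \{\neg p_d \vee d \mid d \in C\},\\
K ={}& \Big\{s \vee \bigvee_{c \in E \cup C} s_c\Big\}
   \cup \{\neg s_c \vee p_d \mid c \in E \cup C,\ d \in C_c\}\\
 & \cup \{\neg s \vee f' \mid f \in F\}
   \cup \{\neg s \vee \neg l' \vee p_l \mid l \text{ a unit clause of } C\}.
\end{align*}

\emph{$H$ is an extension of $F$.} In a model of $H$ some selector is true. If
it is $s_c$, the original variables satisfy $E \cup C_c$. If it is $s$, the copy
$X'$ holds a model $\mu$ of $F$, and the original variables satisfy
$E \cup U_\mu$. Either way they satisfy $F$. Conversely, a model $\mu$ of $F$
extends to a model $\hat\mu$ of $H$: copy $\mu$ to $X'$, make $s$ the only true
selector, and give each $p_d$ the value of $d$ in $\mu$.

\emph{The clauses of $E \cup L$ have witnesses.} For $c \in E \cup C$, extend
$\alpha_c$ to an assignment $\omega_c$ as follows. The only true selector is
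$s_c$, the variable $p_d$ is true exactly when $d \in C_c$ or $d=c$, and $X'$ is
arbitrary. This satisfies $K$ outside $X \cup X'$. If $c \in C$, it does so
whatever the value of $p_c$, since $c \notin C_c$.

Flipping $x \in \var(c)$ in $\omega_c$ gives a model of $H$, because
$\alpha_c^x$ satisfies $F$, $C_c$ and $c$. If $c \in C$, flipping $p_c$ also
gives a model, because $\alpha_c$ satisfies $F$ and $C_c$. Thus $\omega_c$ is a
witness of $c$ if $c \in E$, and of $\neg p_c \vee c$ if $c \in C$. It satisfies
$K$ outside the variables of the clause it witnesses.

\emph{No variable of $K$ is defined in $H$.} For $c \in C$ and $x \in \var(c)$,
the model $\omega_c^x$ remains a model when $p_c$ or any variable of $X'$ is
flipped. For the selectors, take $c \in E \cup C$. It is nonempty since $F$ is
satisfiable. Let $\mu = \alpha_c^x$ for some $x \in \var(c)$. In $\hat\mu$, all
$p_d$ with $d \in C_c$ are true. Turning $s_c$ true therefore gives another
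model, and then turning $s$ false gives yet another.

Lemma~\ref{doubling} now applies with $A=K$ and $B = E \cup L$. The formula
$D(K) \cup E \cup L$ is an extension of $H$, hence of $F$, and all its clauses
have witnesses. It is superirredundant by Lemma~\ref{essential}. Its only
auxiliary clauses with original literals are those of $L$. Finally,
$\|D(K)\| \leq 8\|K\|$ and $\|K\| = O(\|F\| + (|E|+|C|)\,|C|)$, which gives the
bound on size.
\end{proof}

The two lemmas together prove the main result.

\begin{theorem}
\label{main}
A formula $F$ over $n$ variables has a superirredundant extension if and only if
it has a scaffold. In that case it has one of size $O(n^2\|F\|+n^4)$ in which
every auxiliary clause contains at most two original literals.
\end{theorem}

\section{Complexity}
\label{sec-complexity}

\subsection{The general case}

A scaffold is a short object, and its conditions are entailments. This places
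the problem at the second level of the polynomial hierarchy.

\begin{theorem}
\label{complete}
Deciding whether a formula has a superirredundant extension is
$\Sigma^p_2$-complete.
\end{theorem}

\begin{proof}[Proof of membership]
Guess $E$, $C$ and the witnesses, which have polynomial size. That they are
witnesses and meet Condition~1 is checked in polynomial time, except for
$F \models E$. A violation of this entailment, of Condition~2 or of Condition~3
is shown by at most two assignments. The whole check is therefore in coNP.
\end{proof}

Hardness is proved in the appendix. The reduction starts from a formula $\psi$
over $P \cup Q$, where the question is whether some assignment to $P$ makes
$\psi$ unsatisfiable. It builds a formula with three features.

\begin{itemize}

\item One long clause $c_0$ belongs to every scaffold. Choosing its witness
chooses an assignment to $P$.

\item Most variables of $c_0$ form a set $W$. Defined variables prevent $C$ from
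containing $\neg v \vee \neg w$ with $v,w \in W$. As a result, $C_{c_0}$ does not
restrict the values of $W$.

\item Values of $W$ that describe a model of $\psi$ extending the chosen
assignment activate a cycle like that of Counterexample~\ref{cycle}. No
essential clause enforces this cycle.

\end{itemize}

Condition~3 can then be met for $c_0$ exactly when some assignment to $P$
extends to no model of $\psi$.

\subsection{The Horn case}

For Horn formulae, the necessary condition of Lemma~\ref{defined} is also
sufficient. The reason is that their defined variables occur in essential
clauses of only two forms.

Assignments are identified here with their sets of true variables. The following
facts about Horn formulae are standard~\cite{ch}: their models are closed under
intersection, their prime implicates are Horn, and entailment of a clause is
polynomial. If a Horn formula is satisfiable and entails no literal, then
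$\emptyset$ is a model, and each variable $x$ belongs to a least model
$\cl(x)$.

\begin{lemma}
\label{forms}
Let $F$ be a satisfiable Horn formula that entails no literal. A variable $x$ is
undefined if and only if $\cl(x) \setminus \{x\}$ is a model. Every essential
clause that contains a defined variable has one of two forms:
\begin{enumerate}
\item $\neg d \vee h$, where $d$ is defined; if $h$ is also defined, then
$F \models d \equiv h$;
\item $d \vee \bigvee_{s \in S} \neg s$, where $d$ is defined and $S$ is a
nonempty set of undefined variables; then $F \models d \equiv \bigwedge S$, and
$F$ makes $d$ equivalent to no other variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a model $M$ contains $\cl(x) \setminus \{x\}$ but not $x$. Then
$M \cap \cl(x) = \cl(x) \setminus \{x\}$ is a model, and $x$ is undefined.
Conversely, if $x$ is undefined, the smaller of two models differing only on $x$
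is such an $M$. This proves the first claim, and also the following:
\begin{equation}
\text{if $d$ is defined, every model containing $\cl(d) \setminus \{d\}$
contains $d$.} \tag{$*$}
\end{equation}

Let $c$ be an essential clause with a defined variable, and $\alpha$ its
witness. The clause is Horn and has at least two literals.

Suppose first that $\neg d \in c$ with $d$ defined. By $(*)$, the model
$\alpha \setminus \{d\}$ lacks some $h \in \cl(d) \setminus \{d\}$. For every
other variable $x$ of $c$, the model $\alpha^x$ contains $d$ and hence $h$, so
$x=h$. Thus $c = \neg d \vee h$. The model $\alpha \cup \{h\}$ contains
$\cl(h)$, and the model $\alpha \setminus \{d\}$ lacks $h$. If $h$ is defined,
$(*)$ forces $d \in \cl(h)$, so that $F \models d \equiv h$.

Otherwise, the only defined variable of $c$ is its positive literal $d$. For each
$s \in S$, the model $\alpha \cup \{d\}$ contains $\cl(d)$ and the model
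$\alpha \setminus \{s\}$ lacks $d$. By $(*)$, $s \in \cl(d)$. This proves
$F \models d \equiv \bigwedge S$. These two models differ only on $d$ and $s$,
so only $s$ could be equivalent to $d$. That would make $s$ defined.
\end{proof}

Doubling does not preserve the Horn form. The proof of the next theorem uses a
different replacement, which does.

\begin{theorem}
\label{horn}
Let $F$ be a Horn formula and $E$ the set of its essential clauses that contain
a defined variable. The following are equivalent:
\begin{enumerate}
\item $F$ has a superirredundant Horn extension;
\item $F$ has a superirredundant extension;
\item every model of $E$ that agrees with a model of $F$ on the undefined
variables is a model of $F$.
\end{enumerate}
They can be checked in polynomial time. When they hold, a superirredundant Horn
extension can be built in polynomial time.
\end{theorem}

\begin{proof}
The first statement implies the second, which implies the third by
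Lemma~\ref{defined}. Assume the third, and assume $F$ satisfiable.

If $F$ entails a literal $l$, set $l$ to true and remove its variable from the
alphabet. This removes $l$ from $E$. It changes neither the other essential
clauses nor which of the other variables are defined, so the third statement
still holds. Adding the unit clause $l$ to a superirredundant Horn extension of
the result gives one of $F$. It can therefore be assumed that $F$ entails no
literal. Let $V$ be its undefined variables.

\medskip\noindent\emph{Eliminating the defined variables.}
For each $d$ that is the positive literal of a clause of the second form in
Lemma~\ref{forms}, fix one such clause and call its set $S_d$. Let $N$ be the
remaining defined variables.

If $M \models F$, then $M \setminus N \models E$. Indeed, the clauses of the
second form do not mention $N$. A clause $\neg d \vee h$ of the first form could
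only be falsified if $h \in N$. But then $F \models d \equiv h$, and so
$d \in N$ as well. By the third statement, $M \setminus N \models F$.

In $F$, replace the variables of $N$ by false and every other defined variable
$d$ by $\bigwedge S_d$. Distributing and deleting tautologies gives a Horn
formula $A$ over $V$, with at most $n$ clauses for each clause of $F$. Every
model of $A$ extends to a model of $F$ by construction. Every model $M$ of $F$
satisfies $A$, because $M \setminus N$ satisfies both $F$ and the equivalences
$d \equiv \bigwedge S_d$. The models of $A$ are thus the restrictions to $V$ of
those of $F$. By the third statement, $F \equiv E \cup A$.

Every witness $\alpha$ of a clause $c \in E$ satisfies $A$ outside $\var(c)$. To
see this, consider the assignments to $V$ that agree with $\alpha$ outside
$\var(c)$. For the first form, each is the restriction of
$\alpha \setminus \{d\}$ or of $\alpha \cup \{h\}$. For the second, each is the
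restriction of $\alpha \cup \{d\}$ or of an intersection of some of the sets
$\alpha \setminus \{s\}$ with $s \in S$. All these are models of $F$.

\medskip\noindent\emph{Replacing the clauses of $A$.}
Each clause $c \in A$ has a negative literal, since $\emptyset$ is a model. If
$c = \neg b_1 \vee \dots \vee \neg b_k$, let
\[
T(c) = \{\neg b_i \vee t_i \mid 1 \leq i \leq k\} \cup
       \{\neg t_1 \vee \dots \vee \neg t_k\}.
\]
If $c = \neg b_1 \vee \dots \vee \neg b_k \vee h$, the model
$\cl(h) \setminus \{h\}$ lacks some $b_i$, say $b_1$. Let
\[
T(c) = \{\neg b_i \vee t_i \mid 1 \leq i \leq k\} \cup
       \{\neg t_1 \vee \dots \vee \neg t_k \vee z,\
         \neg b_1 \vee y,\ \neg y \vee \neg z \vee h\}.
\]
The variables $t_i$, $y$ and $z$ are new, and different for each $c$. Let $G$ be
the Horn formula $E \cup \bigcup_{c \in A} T(c)$.

Clearly $T(c) \models c$. Say that $T(c)$ \emph{rests on} $h$ if all its new
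variables are true. It rests on $\neg b_i$ if $t_i$ and $z$ are false and the
others are true. If it rests on a true literal, it is satisfied, whatever the
other original variables are. Hence $G$ is an extension of $F$.

Each clause of $G$ has a witness. In the following list, every set $T(c')$ whose
values are not given rests on a true literal whose variable is not in the clause
being witnessed. Such a literal exists by the paragraph on the witnesses of $E$,
and because $\cl(x)$ and $\cl(x) \setminus \{x\}$ are both models for each
$x \in V$.

\begin{itemize}

\item For a clause of $E$, take any of its witnesses in $F$.

\item For $\neg b_i \vee t_i$, take $\cl(b_i)$. The set $T(c)$ rests on a literal
other than $\neg b_i$, so $t_i$ is true. Turn it false. No other clause is
falsified, for either value of $b_i$, since none contains $t_i$ positively. The
same works for $\neg b_1 \vee y$.

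\item For the clause containing all $\neg t_i$, take $\emptyset$, with all $t_i$
true and with $y$ and $z$ false. Each $t_i$ can be flipped because $b_i$ is
false, and $z$ because $y$ is false.

\item For $\neg y \vee \neg z \vee h$, take $\cl(h) \setminus \{h\}$, with $t_1$
false and the other new variables of $T(c)$ true. Flipping $h$ gives $\cl(h)$.
The variable $y$ can be flipped because $b_1$ is false, and $z$ because $t_1$ is
false.

\end{itemize}

By Lemma~\ref{essential}, $G$ is superirredundant.

\medskip\noindent\emph{Running time.}
The entailed literals, the sets $\cl(x)$ and the defined variables are computed
by Horn entailment. Shorten each clause of $F$ to a prime implicate. By
Lemma~\ref{essential}, the essential clauses are then exactly the
superirredundant clauses of the formula. Superirredundancy in a Horn formula is
decidable in polynomial time~\cite[Theorem~1]{lib}, which yields $E$. The third
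statement is the Horn entailment $F' \cup E \models F$, where $F'$ is $F$ with
its defined variables renamed to fresh ones. The construction of $A$ and $G$ is
polynomial.
\end{proof}

\section{Conclusions}
\label{sec-conclusions}

The method of~\cite{lib} builds a reduction by assuming some clauses fixed and
repairing them afterwards. Lemma~\ref{doubling} tells in advance that the repair
will succeed: it is enough that the formula is satisfiable and that none of the
variables of these clauses is defined. No resolution closure has to be examined,
and the repaired clauses do not interfere with each other. The effect of the new
variables on the clauses that are not fixed still has to be analyzed in each
reduction, as it has with splitting.

Superirredundancy depends on the syntax of a formula, but the possibility of
achieving it depends only on the models. With defined variables, that
possibility is $\Sigma^p_2$-complete to decide. The difficulty does not come
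from large extensions, which are never needed, but from the choice of the
witnesses. For Horn formulae, where the method was first applied, any choice
works.

Two questions are left open. The hardness proof uses long clauses, and does not
give the complexity for clauses of bounded length. The size bound of
Theorem~\ref{main} is not claimed to be tight, and it is not known whether it
can be made linear like that of Theorem~\ref{linear}.

\appendix

\section*{Complete proof of hardness}

This appendix proves the hardness part of Theorem~\ref{complete}. Given a CNF
formula $\psi$ over disjoint sets $P$ and $Q$, it is $\Sigma^p_2$-complete to
decide whether some assignment to $P$ extends to no model of
$\psi$~\cite{stock,wrathall}. It can be assumed that $P$ is nonempty and that
$\psi$ has no empty clause. By Theorem~\ref{main}, it suffices to build a
formula $F$ that has a scaffold exactly when such an assignment exists.

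\medskip\noindent{\bf The formula.}

Let $\mathcal K$ comprise the clauses of $\psi$ and the sets $\{x,\neg x\}$ for
$x \in P \cup Q$. Let $W$ comprise a variable $w_l$ for each literal $l$ over
$P \cup Q$, a variable $e_\kappa$ for each $\kappa \in \mathcal K$, and a
variable $w_0$. The \emph{inputs} are $W$, two variables $a_x$ and $b_x$ for
each $x \in P$, and $y_1,y_2,y_3$.

The other variables are \emph{gates}, each equivalent to a function of the
inputs. Each unordered pair of distinct variables of $W$ is \emph{owned} by
exactly one gate.
\begin{align*}
o_\kappa &\equiv e_\kappa \wedge \textstyle\bigvee_{l \in \kappa} w_l
 && \text{for $\kappa \in \mathcal K$; it owns $\{e_\kappa,w_l\}$ for all
    $l \in \kappa$}\\
r_x &\equiv (w_0 \wedge w_x) \oplus (a_x \wedge b_x)
 && \text{for $x \in P$; it owns $\{w_0,w_x\}$}\\
g_{v,w} &\equiv v \wedge w
 && \text{for every other pair $\{v,w\} \subseteq W$, which it owns}\\
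h &\equiv \neg y_1 \vee y_2 \vee \textstyle\bigvee W
\end{align*}
An equivalence $g \equiv \varphi$ is written as the clauses $\neg T \vee g$ for
the prime implicants $T$ of $\varphi$, and $\neg T \vee \neg g$ for the prime
implicants $T$ of $\neg\varphi$. Let $E$ be all these clauses. They have
polynomial size. Each assignment to the inputs extends to exactly one model of
$E$. Let
\begin{align*}
R &= \neg w_0 \vee \bigvee_{\kappa \in \mathcal K} \neg o_\kappa \vee
     \bigvee_{x \in P} r_x \vee \bigvee_{x \in P \cup Q} g_{w_x,w_{\neg x}},\\
F &= E \cup \{R \vee \neg y_1 \vee y_2,\ R \vee \neg y_2 \vee y_3,\
              R \vee \neg y_3 \vee y_1\}.
\end{align*}
A model of $E$ satisfies $F$ if and only if it satisfies $R$ or gives
$y_1,y_2,y_3$ the same value. An assignment \emph{encodes} the assignment to $P$
that gives each $x$ the value of $a_x \wedge b_x$.

\medskip\noindent{\bf Properties of the models of $E$.}

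\begin{enumerate}

\item[(a)] $R$ is false if and only if $w_0$ and all $e_\kappa$ are true and the
literals $l$ with $w_l$ true form a model of $\psi$ that extends the encoded
assignment.

\item[(b)] If at most one variable of $W$ is true, every gate but $h$ has the
value it has when all of $W$ is false, and $R$ is true. If the true variables of
$W$ lie within a pair, the same holds for the values of all gates but $h$ and
the owner of the pair.

\item[(c)] If at least two variables of $W$ are true, flipping any one of them
alone falsifies $E$.

\end{enumerate}

Properties (a) and (b) are read off the equivalences. For (c), let $v$ be the
flipped variable. If $v$ and another true variable of $W$ form a pair owned by a
gate $r_x$ or $g_{v,w}$, the function of that gate changes. Otherwise, all these
pairs are owned by gates $o_\kappa$. If $v = e_\kappa$, the function of
$o_\kappa$ changes. If $v = w_l$, no other $w_{l'}$ is true and some $e_\kappa$
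with $l \in \kappa$ is true. Again the function of $o_\kappa$ changes.

All gates are defined in $F$. No input is. Indeed, when all inputs are false,
flipping one variable of $W$, one $a_x$ or one $b_x$ changes no gate and leaves
the $y_i$ equal. When exactly one variable of $W$ is true, flipping a variable
$y_i$ changes no gate and leaves $R$ true.

\medskip\noindent{\bf The clauses of $E$ have witnesses.}

Consider the clause of a gate $g \equiv \varphi$ that comes from the implicant
$T$. It suffices to find a model $\mu$ of $F$ satisfying $T$ such that flipping
any input of $T$ changes $\varphi$, changes the function of no other gate, and
leads to a model of $F$ once $g$ is updated. Then $\mu^g$ is a witness.

For the gates other than $h$, make $y_1,y_2,y_3$ false. This keeps $h$ true and
makes every model of $E$ a model of $F$. The inputs not mentioned below are
false.

\begin{itemize}

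\item For $g_{v,w}$ and $r_x$, satisfy $T$ and make the other inputs of the gate
true. For $g_{v,w}$, the implicant is $v \wedge w$, $\neg v$ or $\neg w$, and
each flip changes $v \wedge w$. For $r_x$, it is the conjunction of one such
term on $w_0,w_x$ and one on $a_x,b_x$, and each flip changes exactly one side
of the exclusive or.

\item For $o_\kappa$, the implicant is $e_\kappa \wedge w_l$, $\neg e_\kappa$ or
$\bigwedge_{l \in \kappa} \neg w_l$. Make true, respectively, $e_\kappa$ and
$w_l$; a single $w_l$ with $l \in \kappa$; or $e_\kappa$ alone.

\end{itemize}

In each case, the true variables of $W$ before and after a flip lie within a
pair owned by the gate. By (b), and since $a_x$ and $b_x$ only feed $r_x$, no
other gate changes.

For $h$, make true only the disjunct $T$ if $T$ is one of the disjuncts, and no
disjunct otherwise. At most one variable of $W$ is true before and after each
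flip. By (b), the other gates do not change and $R$ holds. These witnesses exist
for all values of the variables $a_x$ and $b_x$.

\medskip\noindent{\bf No other clause is essential.}

Let $\alpha$ be a witness of an essential clause $c$ of $F$. If it falsifies
some $e \in E$, then $c \subseteq e$ by Lemma~\ref{essential}. Since $e$ is
essential, hence prime, $c=e$.

Otherwise $\alpha$ satisfies $E$ but not $F$. It falsifies $R$, and the $y_i$
are not all equal. The formula $F$ entails $R \vee \neg y_i \vee y_j$ for all
$i \neq j$, and $\alpha$ falsifies two of these clauses. By
Lemma~\ref{essential}, $c$ is contained in their intersection, which is
$R \vee m$ for a single literal $m$ on some $y_i$. In $\alpha$, give
$y_1,y_2,y_3$ the common value that falsifies $m$. The function of $h$ stays
true, since $w_0$ is true. The result is a model of $F$ that falsifies $c$,
which is a contradiction.

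\medskip\noindent{\bf Some assignment to $P$ extends to no model of $\psi$.}

Let $\pi$ be such an assignment. Take $E$ with the witnesses above, choosing
those of the clauses of $h$ so that they encode $\pi$. Let $C$ be all literals
over the inputs. They have witnesses that are models, since the inputs are
undefined. This gives Condition~1 of Definition~\ref{scaffold}. Condition~2
holds because $E$ determines the gates from the inputs.

For Condition~3, note that $C_c$ fixes all inputs outside $\var(c)$ to their
values in $\alpha_c$. If $c \in C$, the only models of $E \cup C_c$ are
$\alpha_c$ and its flip, and both satisfy $F$. If $c$ is a clause of a gate
other than $h$, then $C_c$ makes all $y_i$ false. If $c$ is a clause of $h$,
every model of $E \cup C_c$ encodes $\pi$, and satisfies $R$ by (a). In all
cases $E \cup C_c \models F$, so $F$ has a scaffold.

\medskip\noindent{\bf Every assignment to $P$ extends to a model of $\psi$.}

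Suppose that $F$ has a scaffold with sets $E'$ and $C$. The clauses of $E'$ are
essential, so $E' \subseteq E$. The witnesses of the clauses of $C$ are models,
and so are their flips. Hence $C$ mentions no gate. By (c), it contains no
clause $\neg v \vee \neg w$ with distinct $v,w \in W$.

Let $c_0 = \neg h \vee \neg y_1 \vee y_2 \vee \bigvee W$, the only clause of $E$
containing $\neg h$. By (b), $F$ has a model $\mu$ in which $h$ is false. The
assignment $\mu^h$ satisfies $E \setminus \{c_0\}$ and $U_\mu$, but not $F$.
Condition~2 therefore forces $c_0 \in E'$.

The witness $\alpha = \alpha_{c_0}$ makes $y_1$ true, and $y_2$ and all of $W$
false. The assignment it encodes extends to a model of $\psi$. By (a), some
model $\gamma$ of $E$ falsifies $R$ and agrees with $\alpha$ on all inputs
outside $W$. It falsifies $R \vee \neg y_1 \vee y_2$, and hence $F$.

Let $d \in C_{c_0}$, so that $\alpha \models d$. Suppose that all literals of $d$
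true in $\alpha$ are on $W$. They are negative, so there is exactly one, say
$\neg w$. Then $\alpha^w$ falsifies $d$. Since $w \in \var(c_0)$, this
contradicts $d \in C_{c_0}$. Therefore $d$ has a literal that is true in
$\alpha$ and is on an input outside $W$. This literal is true in $\gamma$.

Thus $\gamma$ satisfies $E' \cup C_{c_0}$ but not $F$, contrary to Condition~3.
The formula $F$ has no scaffold. \qed

\begin{thebibliography}{99}

\bibitem{espresso}
R.~K. Brayton, G.~D. Hachtel, C.~T. McMullen, and A.~L. Sangiovanni-Vincentelli.
\emph{Logic Minimization Algorithms for VLSI Synthesis}. Kluwer, 1984.

\bibitem{cks}
O.~\v{C}epek, P.~Ku\v{c}era, and P.~Savick\'y.
Boolean functions with a simple certificate for CNF complexity.
\emph{Discrete Applied Mathematics}, 160:365--382, 2012.

\bibitem{ch}
Y.~Crama and P.~L. Hammer.
\emph{Boolean Functions: Theory, Algorithms, and Applications}.
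Cambridge University Press, 2011.

\bibitem{gimpel}
J.~F. Gimpel.
A method of producing a Boolean function having an arbitrarily prescribed prime
implicant table.
\emph{IEEE Transactions on Electronic Computers}, EC-14:485--488, 1965.

\bibitem{gk}
M.~Gwynne and O.~Kullmann.
Towards a theory of good SAT representations. arXiv:1302.4421, 2013.

\bibitem{hk}
P.~L. Hammer and A.~Kogan.
Optimal compression of propositional Horn knowledge bases: complexity and
approximation. \emph{Artificial Intelligence}, 64:131--145, 1993.

\bibitem{kps}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux.
The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.

\bibitem{lm}
J.~Lang and P.~Marquis.
On propositional definability.
\emph{Artificial Intelligence}, 172:991--1017, 2008.

\bibitem{ghosts}
P.~Liberatore.
The ghosts of forgotten things: A study on size after forgetting.
arXiv:2005.04123, 2020.

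\bibitem{lib}
P.~Liberatore.
Superredundancy: A tool for Boolean formula minimization complexity analysis.
arXiv:2205.00762, 2022.

\bibitem{sasao}
T.~Sasao.
Input variable assignment and output phase optimization of PLA's.
\emph{IEEE Transactions on Computers}, C-33:879--894, 1984.

\bibitem{stock}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{wrathall}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}

\end{document}
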